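# Sharp Storage Sizing for Demand Response by Many Independent Loads with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy storage a large group of households needs when present control actions affect future consumption. The $N$ households are independent finite Markov decision processes of finitely many known types. They share a constant supply and a storage of capacity $C$, and the grid's buying and selling prices lie on either side of their marginal value of energy. Under ergodicity and nondegeneracy assumptions, the answer depends on a constant $\gamma$, which is the value of a deterministic linear game. It is positive exactly when the load response has a non-minimum-phase zero that the noise excites. For lossless storage, $\gamma>0$ and $\sqrt N\ll C\ll N$, we prove that the optimal total cost per slot exceeds the infinite-storage lower bound by
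$$\sqrt N\,\exp\!\big(-(1+o(1))\,C^2/(2\gamma^2N)\big).$$
Hence capacity $(\gamma+o(1))\sqrt{N\ln N}$ is necessary and sufficient to bring the total gap below any fixed level. If $\gamma=0$, constant capacity suffices. If $\gamma>0$, a conversion loss $\delta$ forces a gap of at least order $\delta\sqrt N$ at every capacity.

## I. Introduction

Storage and demand response both absorb mismatches between supply and consumption. Huang, Walrand and Ramchandran [1] asked how a consumer, such as a group of households, should operate the two together, and how large its storage must be. Their DR-ESM algorithm needs no statistics and comes within $O(1/C)$ of the infinite-storage cost.

In [1], a change of consumption has no effect on later demand. Many flexible loads behave differently, including the heater that motivates that paper. A heater that is turned down leaves a colder room, and a dishwasher that is started commits to a cycle. An action that corrects the present imbalance can then create a larger one later. We ask how much storage this memory requires.

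For memoryless systems, Lyapunov methods give $O(1/C)$ gaps [1], [2], and faster tradeoffs between buffer size and cost are known [3]–[5]. Populations with memory but without storage are studied as restless bandits [6], [7]. Their gap to the linear programming bound is exponentially small in $N$ under nondegeneracy and stability conditions [8], [9]; see [10] for several budget constraints. The closest work to ours is by Hong, Xie, Chen and Wang [9], who also prove that the total gap is $\Omega(\sqrt N)$ for a class of locally unstable instances. Budgets that can be moved across time are treated algorithmically in [11], and an execution reserve for an episodic bandit problem is sized in [12]. In the power literature, [13] and [14] linearize a population of randomized loads and stress the value of a minimum-phase response. To our knowledge, the capacity that is needed when this property fails has not been determined.

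We determine it for $N$ independent households, under assumptions (A1)–(A4) below. Suppose that the storage is lossless and the constant $\gamma$ is positive. Then storage and demand response are complements:

* Without storage, the best demand response policy has a total gap of $\Theta(\sqrt N)$.
* If the households follow the optimal stationary rule and ignore the storage, a bounded total gap requires capacity $\Omega(N)$.
* Under joint control, the required capacity is $(\gamma+o(1))\sqrt{N\ln N}$.

The last statement comes from matching upper and lower bounds on the exponent of the gap, and the lower bound covers every causal policy. Unlike [1], our algorithms know the household model, and we exclude fluctuations in supply or demand that are common to all households.

Section II gives the model. Section III analyzes a simple broadcast algorithm. Section IV defines $\gamma$ and proves the sizing law. Section V treats operation without a grid, Section VI gives an example, and Section VII concludes.

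## II. System Model

### A. Loads with memory

Time is slotted. Each household has a state $s$ in a finite set $\mathcal S$ and takes one of finitely many actions $a$. It incurs disutility $D(s,a)$ and consumes $\ell(s,a)$, net of its own renewable energy. It then moves to state $s'$ with probability $P((s,a),s')$. Given the history, the households move independently.

The set $\mathcal S$ is partitioned into *types* that transitions never leave. Each type holds a fixed positive fraction of the households, and $N$ ranges over the integers compatible with these fractions.

The row vectors $X(t)$ and $Y(t)$ count the households in each state and in each state-action pair. The group receives a supply $Nr$ per slot, so its residual demand is
$$L(t)=Y(t)\ell-Nr .$$

### B. Energy storage dynamics

The group charges $d_c(t)$, discharges $d_s(t)$, buys $d_g(t)$ and sells $h_s(t)$. These amounts are bounded and nonnegative, and they satisfy
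$$d_g(t)-h_s(t)=L(t)+d_c(t)-d_s(t),$$
$$E(t+1)=E(t)+\eta_i d_c(t)-\eta_e d_s(t)\in[0,C].$$
Here $0<\eta_i\le1\le\eta_e$, and we assume $\delta\triangleq\eta_e/\eta_i-1\in[0,1]$. The storage is lossless when $\delta=0$. With $\mathrm{loss}(t)=(1-\eta_i)d_c(t)+(\eta_e-1)d_s(t)$, we have
$$L(t)+E(t+1)-E(t)=d_g(t)-h_s(t)-\mathrm{loss}(t).\tag{1}$$

### C. Objective

The cost in slot $t$ is
$$f(t)=Y(t)D+p(t)d_g(t)-q(t)h_s(t).$$
The prices are arbitrary exogenous processes with $p_{\min}\le p(t)\le p_{\max}$ and $0\le q(t)\le q_{\max}$. A policy may be randomized and may use the whole history. For a process $U$, write
$$\langle U\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,U(t).$$

Let $\varphi(z)$ be the minimum of $yD$ over vectors $y\ge0$ that have the prescribed mass on each type and satisfy
$$\sum_a y(s,a)=(yP)(s)\quad\text{for all }s,\qquad y\ell=z.\tag{2}$$
The function $\varphi$ is convex and piecewise linear on an interval $[z_{\min},z_{\max}]$. By Lemma 1 below, no capacity allows a cost under $N\varphi(r)$. We study the *total* gap
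$$\Gamma(N,C,\delta)=\inf_{\text{policies}}\langle f\rangle-N\varphi(r),$$
which is nonincreasing in $C$. We make the following assumptions.

**(A1)** Under every stationary household policy, the chain on each type is irreducible and aperiodic.

**(A2)** At $z=r$, program (2) has a unique optimal solution $y^*$, and $y^*$ has $|\mathcal S|+1$ positive entries.

The equality constraints have rank at most $|\mathcal S|+1$, so $y^*$ is a nondegenerate basic solution. Hence $\varphi$ is linear near $r$. Let $\lambda=-\varphi'(r)$ be the marginal value of energy.

**(A3)** $q_{\max}<\lambda<p_{\min}$.

Let $M(t)$ be the number of households whose state-action pair is outside the support of $y^*$, and put
$$R(t)=M(t)+|L(t)+E(t+1)-E(t)|.$$

Throughout, $K,c>0$ and $\rho\in(0,1)$ are constants that may change from line to line. They may depend on the model and on fixed algorithm parameters, but not on $N$, $C$, $\delta$ or $t$. We write $a\ll b$ for $a/b\to0$, and $|\cdot|$ is the Euclidean norm.

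**Lemma 1.** Under (A1)–(A3), every policy satisfies
$$\langle f\rangle-N\varphi(r)\ge c\,\langle R+\mathrm{loss}\rangle .$$
If the policy never buys and sells in the same slot, then also $\langle f\rangle-N\varphi(r)\le K\langle R+\mathrm{loss}\rangle$.

*Proof.* See Appendix A. ∎

### D. Discussion of the model

Loads of the kind used in [1] correspond to transitions that do not depend on the action. Assumption (A3) describes a community that prefers to consume its own supply, because it buys at a retail price and sells at a lower one. Prices that cross $\lambda$ would give the storage an arbitrage role, which we do not study. We also assume that the grid and charging rate limits do not bind.

## III. A Broadcast Algorithm

### A. The algorithm (BSM)

Choose an optimal solution of (2) at each breakpoint and endpoint of $\varphi$, and interpolate linearly. This gives an optimal $y_z$ for every $z$. Let $\mu_z$ be its state marginal, let $\pi_z(a|s)=y_z(s,a)/\mu_z(s)$, and let $P_z$ be the transition matrix of $\pi_z$.

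**Broadcast Storage Management (BSM).** Fix a gain $\epsilon>0$ and any $z(0)\in[z_{\min},z_{\max}]$. In slot $t$:

1. Broadcast $z(t)$. Each household draws its action independently from $\pi_{z(t)}$.
2. Absorb as much of $L(t)$ as possible in the storage, and trade the rest with the grid.
3. Let $z(t+1)$ be the projection of $z(t)-\epsilon L(t)/N$ onto $[z_{\min},z_{\max}]$.

As in [1], demand is steered by a storage level. Here that level, $Nz(t)/\epsilon$, is virtual, and the real storage follows its increments, much like the floating queues of [18]. The broadcast architecture follows [13], and step 3 is a low-gain integral controller [17].

### B. Performance analysis of BSM

**Theorem 1.** Assume (A1)–(A3). For every sufficiently small fixed $\epsilon$, and all $N$, $C$ and $\delta$, BSM satisfies
$$\langle f\rangle-N\varphi(r)\le K\sqrt N\big(\delta+e^{-cC^2/N}\big)+Ke^{-cN}.$$

*Proof.* See Appendix B. ∎

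## IV. The Sharp Storage Size

### A. The load response

Write $\pi^*,\mu^*,P_*$ for $\pi_r,\mu_r,P_r$. Let $\Pi=\lim_kP_*^k$ and $\ell_*(s)=\sum_a\pi^*(a|s)\ell(s,a)$. By (A1) and (A2), $\pi^*$ randomizes in exactly one state $s^\circ$, between two actions $a^0$ and $a^1$. Let $\iota$ be the row vector with $+1$ at $(s^\circ,a^1)$, $-1$ at $(s^\circ,a^0)$, and zeros elsewhere.

Under any policy, define
$$v(t)=Y(t)(s^\circ,a^1)-X(t)(s^\circ)\,\pi^*(a^1|s^\circ).$$
Then
$$Y(t)(s,a)=X(t)(s)\pi^*(a|s)+v(t)\iota(s,a)+y'(t)(s,a),$$
where $\|y'(t)\|_1\le2M(t)$.

Put $x(t)=X(t)-N\mu^*$, $W(0)=x(0)$ and $W(t+1)=X(t+1)-Y(t)P$. Then, exactly,
$$x(t+1)=x(t)P_*+v(t)\iota P+y'(t)P+W(t+1),$$
$$L(t)=x(t)\ell_*+v(t)\iota\ell+y'(t)\ell .$$
The vectors $x$, $\iota P$, $y'P$ and $W$ sum to zero on each type, so powers of $P_*$ shrink them geometrically. Hence
$$|Y(t)-Ny^*|\le K\sum_{k\le t}\rho^{t-k}\big(|v(k)|+|W(k)|+M(k)\big).\tag{3}$$

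We identify a sequence $u(t)$, $t\ge0$, with the power series $\sum_tu(t)\zeta^t$, so that products are convolutions. A *stable filter* is a real power series that is analytic on a neighborhood of the closed unit disk. Define the stable filters
$$H(\zeta)=\sum_{k\ge0}\zeta^k(P_*^k-\Pi)\ell_*,\qquad G(\zeta)=\iota\ell+\zeta\,\iota PH(\zeta).$$
Solving the recursion gives
$$L=Gv+WH+e_M,\qquad |e_M(t)|\le K\sum_{k\le t}\rho^{t-k}M(k).\tag{4}$$
The coefficient $G_k$ is the expected change in consumption $k$ slots after one household is switched from $a^0$ to $a^1$. Our last assumption excludes a boundary case.

**(A4)** $G$ has no zero on the unit circle.

### B. The sizing constant

Let $Q$ be the monic polynomial whose zeros are the zeros of $G$ in $|\zeta|<1$, with multiplicity. These are the non-minimum-phase zeros. Let $m=\deg Q$ and $G_o=G/Q$. Both $G_o$ and $1/G_o$ are stable.

Let $F$ be the vector polynomial of degree less than $m$ that agrees with $H/(1-\zeta)$ at the zeros of $Q$, with multiplicity. If $m=0$, take $F=0$. Then
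$$H=(1-\zeta)F+GJ\tag{5}$$
for a stable vector filter $J$. The noise covariance per household is
$$\Sigma=\sum_{s,a}y^*(s,a)\big[\operatorname{diag}(P_{sa})-P_{sa}^{\top}P_{sa}\big],$$
where $P_{sa}$ is the row $P((s,a),\cdot)$.

Consider the following game. An opponent reveals row vectors $\omega(0),\omega(1),\dots$ with $\sum_t|\omega(t)|^2\le1$. A *rule* is a uniformly bounded real function $\alpha$ of finite such sequences. It replies with $\xi(t)=\alpha(\omega(0),\dots,\omega(t))$. Define
$$\gamma=2\inf_\alpha\ \sup_{\omega,\,t}\ \big|(Q\xi+\omega\Sigma^{1/2}F)(t)\big|.\tag{6}$$
Thus $\gamma/2$ is an energy-to-peak gain [16], optimized over nonlinear causal rules. It is finite and does not depend on $N$. The factorization of $G$ is the one used in minimum-variance control [15].

**Lemma 2.** We have $\gamma=0$ if and only if $\Sigma^{1/2}F\equiv0$. If $Q(\zeta)=\zeta-\zeta_1$, then
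$$\gamma=\frac{2\,|\Sigma^{1/2}H(\zeta_1)|}{1-\zeta_1}\sqrt{\frac{1-|\zeta_1|}{1+|\zeta_1|}}\,.\tag{7}$$

*Proof.* See Appendix C. ∎

For memoryless loads $\iota P=0$, so $G$ is constant and $\gamma=0$. For a restless bandit, the stability matrix $\Phi$ of [9] satisfies
$$\det(I-\zeta\Phi)=G(\zeta)\det\big(I-\zeta(P_*-\Pi)\big).$$
So under (A4), local stability in the sense of [9] means $m=0$.

### C. The sizing law

**Theorem 2.** Assume (A1)–(A4).

(a) If $\gamma=0$, then $\Gamma(N,C,\delta)\le K(\delta+e^{-cN})$ for every $C\ge\sum_k|G_k|$.

(b) If $\gamma>0$, let $N\to\infty$ with $\sqrt N\ll C\ll N$ and $\delta\to0$, where $\delta\equiv0$ is allowed. Then
$$\Gamma(N,C,\delta)=\sqrt N\,\Big(\delta+e^{-C^2/(2\gamma^2N)}\Big)^{1+o(1)}.$$

(c) If $\gamma>0$ and $N$ is large, then $\Gamma(N,0,\delta)\ge c\sqrt N$, and $\Gamma(N,C,\delta)\ge c\,\delta\sqrt N$ for every $C$.

Part (b) is the main result. Part (a) and the first bound in (c) are the counterparts in our model of results in [8] and [9]. Taking $C$ proportional to $\sqrt{N\ln N}$ in (b) gives the storage size.

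**Corollary 1.** Assume (A1)–(A4), $\gamma>0$ and $\delta=0$. For every fixed $\varepsilon>0$,
$$\inf\{C:\Gamma(N,C,0)\le\varepsilon\}=(\gamma+o(1))\sqrt{N\ln N}.$$

By Theorem 1, BSM attains this size up to a constant factor. Without feedback to the loads, far more is needed.

**Proposition 1.** Assume (A1)–(A4) and $C\ge\sqrt N$. If every household independently follows $\pi^*$, then every storage policy has a gap of at least $cN/C$.

*Proof.* See Appendix D. ∎

Both halves of the proof of Theorem 2 use the following estimates. Given a scale $b$ with $\sqrt N\ll b\ll N$, put $\beta=b^2/N$. Call $Y$ *good* if $|Y-Ny^*|\le\sqrt{bN}$. Note that $1\ll\beta\ll b$.

**Lemma 3.** Under any policy, for every fixed $\rho\in(0,1)$ and all $u>0$,
$$\Pr\Big\{\sum_{k\ge1}\rho^{|t-k|}|W(k)|>u\Big\}\le2e^{-cu^2/N}.\tag{8}$$
Now condition on a history through slot $t$ in which $Y(t)$ is good. Uniformly over such histories, for each fixed column vector $\theta$,
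$$\ln\mathbb E\,e^{(b/N)W(t+1)\theta}=\beta\big(\tfrac12\theta^\top\Sigma\theta+o(1)\big).\tag{9}$$
For each fixed row vector $\omega$, there are positive numbers $\varepsilon_N(\omega)\to0$ such that, for all these histories,
$$\Pr\big\{|W(t+1)/b-\omega\Sigma^{1/2}|\le\varepsilon_N(\omega)\big\}\ge e^{-\beta(|\omega|^2/2+\varepsilon_N(\omega))}.\tag{10}$$

*Proof.* Given the history, $W(t+1)$ is a sum of $N$ independent, bounded, centered vectors. Its sub-Gaussian norm is therefore at most $K\sqrt N$. The triangle inequality for that norm gives (8).

If $Y(t)$ is good, the covariance of this sum is $N(\Sigma+o(1))$. A second-order expansion gives (9), since the remainder is $O(N(b/N)^3)=o(\beta)$.

The limit in (9) is finite and differentiable everywhere. Along any sequence of good histories, the Gärtner–Ellis theorem [19, Theorem 2.3.6] therefore gives a large deviation principle for $W(t+1)/b$, with speed $\beta$ and rate function $w\mapsto\sup_\theta(w\theta-\frac12\theta^\top\Sigma\theta)$. At $w=\omega\Sigma^{1/2}$ the rate is at most $|\omega|^2/2$. Apply the lower bound to a ball around this point, along the worst histories. Letting the radius shrink slowly gives (10). ∎

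### D. An algorithm with the optimal exponent (WSM)

The game allows a finite total disturbance, but the real noise never stops. We therefore start a new copy of the game in every slot, run each copy for $T$ slots, and average the replies.

Fix $\gamma<\gamma''<\gamma'$ and put $b=C/\gamma'$. Take a rule $\alpha$ whose supremum in (6) is at most $\gamma''/2$. Replacing $\alpha(\omega)$ by $(\alpha(\omega)-\alpha(-\omega))/2$, we may assume that it is odd. Extend it by zero to sequences of energy greater than one. Fix a large window length $T$.

**Windowed Storage Management (WSM).** Let $\omega(t)=W(t)(\Sigma^{1/2})^{\dagger}$ for $t\ge1$, where $\dagger$ is the pseudoinverse. Let $\omega(t)=0$ for $t\le0$, and let $\kappa(-1)=0$. In slot $t$:

1. Compute
$$\xi(t)=\frac bT\sum_{j=t-T+1}^{t}\alpha\Big(\frac{\omega(j)}b,\dots,\frac{\omega(t)}b\Big)$$
and the $t$-th term of $\hat v=(1-\zeta)G_o^{-1}\xi-WJ$.
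2. Round $X(t)(s^\circ)\pi^*(a^1|s^\circ)+\hat v(t)-\kappa(t-1)$ to the nearest integer, and let $\kappa(t)$ be the change. Project the result onto $[0,X(t)(s^\circ)]$, and let $\kappa'(t)$ be that change.
3. Give action $a^1$ to this many households in state $s^\circ$, and $a^0$ to the rest of them. In all other states, follow $\pi^*$.
4. Let $\hat e=Q\xi+WF+G\kappa$. Charge or discharge so that $E(t+1)$ is the projection of $C/2-\hat e(t)$ onto $[0,C]$. Buy or sell the remainder.

The rule and the filters do not depend on $N$.

**Lemma 4.** If $\sqrt N\ll C\ll N$ and $T$ is a sufficiently large constant, then WSM has $\mathrm{loss}(t)\le2\delta C$ and
$$\langle R\rangle\le\sqrt N\,e^{-(1/2-o(1))\beta}.$$

*Proof.* The loss bound holds because the level moves by at most $C$ per slot.

We have $M\equiv0$ and $v=\hat v+(1-\zeta)\kappa+\kappa'$. Equations (4) and (5) then give $L=(1-\zeta)\hat e+G\kappa'$. Thus for $t\ge1$,
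$$R(t)\le\big(|\hat e(t)|-\tfrac C2\big)^++\big(|\hat e(t-1)|-\tfrac C2\big)^++|(G\kappa')(t)|.\tag{11}$$
The estimates below hold for all $t$ large enough, given $N$, that the contribution of $W(0)$ is negligible. If $|W(0)|=o(b)$, they hold for every $t\ge0$.

*The population stays near $Ny^*$.* Let $\Lambda(t)=b+\sum_{k\le t}\rho^{t-k}|W(k)|$, which is at most $KN$. The interval in step 2 contains $X(t)(s^\circ)\pi^*(a^1|s^\circ)$. Hence $|v(t)|$ and $|\kappa'(t)|$ are at most $|\hat v(t)|+1$. Since $|\xi|\le Kb$, (3) gives
$$|\hat v(t)|+|\hat e(t)|+|Y(t)-Ny^*|\le K\Lambda(t).$$
Both $y^*(s^\circ,a^0)$ and $y^*(s^\circ,a^1)$ are positive, so $\kappa'(t)\ne0$ requires $\Lambda(t)\ge cN$. By (8),
$$\Pr\{\kappa'(t)\ne0\}\le Ke^{-cN},\qquad\Pr\{Y(t)\text{ not good}\}\le2e^{-cb}.\tag{12}$$

*The storage suffices unless the recent noise is large.* Let $\mathcal B_t$ be the event that $\sum_{k=t-T-m}^t|\omega(k)|^2>b^2$. Only pairs in the support of $y^*$ are used, so for $k\ge1$ the vector $W(k)$ lies in the range of $\Sigma$. Hence $W(k)=\omega(k)\Sigma^{1/2}$.

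Let $\omega_j$ be the restriction of $\omega$ to the window $[j,j+T)$. Let $\xi_j(t)=b\,\alpha(\omega(j)/b,\dots,\omega(t)/b)$ on this window, and zero outside it. Every slot lies in exactly $T$ windows, so
$$Q\xi+\omega\Sigma^{1/2}F=\frac1T\sum_{j\in\mathbb Z}\big(Q\xi_j+\omega_j\Sigma^{1/2}F\big).$$
Evaluate this at time $t$, outside $\mathcal B_t$. Each of the $T$ windows containing $t$ contributes at most $b\gamma''/2$ in absolute value. Each of the $m$ windows that ended most recently contributes at most $Kb$, with $K$ independent of $T$. All other windows contribute zero. Therefore, for a large constant $T$ and large $N$,
$$|\hat e(t)|\le b\big(\gamma''/2+Km/T+o(1)\big)\le C/2\quad\text{outside }\mathcal B_t.\tag{13}$$

*The probability of $\mathcal B_t$.* Take column vectors $\theta_k$, $t-T-m\le k\le t$, with $\sum_k|\theta_k|^2=1$. Put
$$U=\sum_k\omega(k)\theta_k\,\mathbf 1\{Y(k-1)\text{ good}\}.$$
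Iterating (9) gives $\mathbb E\,e^{(b/N)U}\le e^{(1/2+o(1))\beta}$. For any fixed $\varepsilon>0$, Markov's inequality yields
$$\Pr\{U\ge(1-\varepsilon)b\}\le e^{-(1/2-\varepsilon-o(1))\beta}.$$
Finitely many choices of $(\theta_k)$ approximate the Euclidean norm within a factor $1-\varepsilon$. A union bound over them, together with (12) and $b\gg\beta$, gives
$$\Pr(\mathcal B_t)\le e^{-(1/2-o(1))\beta}.\tag{14}$$

Finally, $(|\hat e(t)|-C/2)^+\le K\Lambda(t)\mathbf 1_{\mathcal B_t}$. By (8), every fixed moment of $\Lambda(t)/b$ is bounded. Hölder's inequality, (11), (12) and (14) give
$$\langle R\rangle\le b\,e^{-(1/2-o(1))\beta}+KNe^{-cN}.$$
Since $b=\sqrt{N\beta}$ and $\beta\ll N$, the lemma follows. ∎

### E. The converse

Let $R^*(N,C)$ be the infimum of $\langle R\rangle$ over all causal choices of household actions and of levels $E(t)\in[0,C]$. It is nonincreasing in $C$. By Lemma 1, $\Gamma(N,C,\delta)\ge cR^*(N,C)$ for every $\delta$. We take $E(0)=C/2$, which changes only $R(0)$.

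We first show that every policy plays the game (6), up to an error controlled by $R$.

**Lemma 5.** For every policy there is an adapted process $\xi$ such that, on every sample path,
$$|(Q\xi+WF)(t)|\le\frac C2+K\sum_{k\le t}\rho^{t-k}R(k),\tag{15}$$
$$|\xi(t)|+|Y(t)-Ny^*|\le KC+K\sum_{k\ge0}\rho^{|t-k|}\big(R(k)+|W(k)|\big).\tag{16}$$

*Proof.* Let $e(t)=C/2-E(t+1)$. The $t$-th term of $L-(1-\zeta)e$ is at most $R(t)$ in absolute value. By (4) and (5),
$$G(v+WJ)=(1-\zeta)(e-WF)+n,\qquad|n(t)|\le K\sum_{k\le t}\rho^{t-k}R(k).$$
Since $G(1)\ne0$, we can write $1=G/G(1)+(1-\zeta)\tilde G$ with $\tilde G$ stable. Define
$$\chi=v+WJ-n/G(1),\qquad\psi=e-WF+\tilde Gn .$$
Then $G\chi=(1-\zeta)\psi$, and so $\psi=G\,(\psi/G(1)+\tilde G\chi)$. Put
$$\xi=G_o\,(\psi/G(1)+\tilde G\chi).$$
This process is adapted and satisfies $Q\xi=\psi$. Thus $Q\xi+WF=e+\tilde Gn$, which proves (15).

For fixed $N$ and $C$, all these sequences are bounded in $t$. Extend them by zero to negative times. All zeros of $Q$ lie inside the unit disk. So on the unit circle, $1/Q$ has a Laurent series with geometrically decaying coefficients. Convolving $Q\xi=\psi$ with this series gives
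$$|\xi(t)|\le K\sum_k\rho^{|t-k|}|\psi(k)|,$$
which proves (16) for $\xi$.

Cancelling $Q$ in $G\chi=(1-\zeta)Q\xi$ gives $v=(1-\zeta)G_o^{-1}\xi-WJ+n/G(1)$. The bound for $Y$ now follows from (3). ∎

**Lemma 6.** If $\gamma>0$ and $\sqrt N\ll C\ll N$, then
$$R^*(N,C)\ge\sqrt N\exp\big(-(1+o(1))\,C^2/(2\gamma^2N)\big).$$

*Proof.* Fix $0<\gamma'<\gamma$ and $\vartheta>0$, and let $b=C/\gamma'$. Since $b\ge\sqrt N$ eventually, it suffices to show that $R^*\ge b\,e^{-(1/2+\vartheta)\beta}$ for large $N$. Suppose that policies with smaller $\langle R\rangle$ exist along a subsequence. We will construct a rule whose supremum in (6) is at most $\gamma'/2$, a contradiction.

*Step 1: a starting time.* Averaging over $\tau$ shows that there are arbitrarily large $\tau$ for which $Z=\sum_k\rho^{|\tau-k|}R(k)$ satisfies
$$\mathbb EZ\le Kb\,e^{-(1/2+\vartheta)\beta}.$$
Choose one with $\rho^\tau N\le1$. For each fixed $j\ge-1$, Markov's inequality, (16) and (8) give
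$$\Pr\{Y(\tau+j)\text{ not good}\}\le\frac{K\rho^{-|j|}\,\mathbb EZ}{\sqrt{bN}}+2e^{-cb}=O\big(e^{-(1/2+\vartheta)\beta}\big).$$

*Step 2: imposing a disturbance.* Fix $\boldsymbol\omega=(\omega(0),\dots,\omega(t))$ of energy at most one. Define a law $\Pr^{\boldsymbol\omega}$ as follows. For $0\le j\le t$, if $Y(\tau+j-1)$ is good, draw the transitions into slot $\tau+j$ conditionally on
$$|W(\tau+j)/b-\omega(j)\Sigma^{1/2}|\le\varepsilon_N(\omega(j)).$$
Leave every other conditional law unchanged, including those of the policy.

By (10), the density of $\Pr^{\boldsymbol\omega}$ with respect to $\Pr$ is at most $e^{(1/2+o(1))\beta}$ everywhere. Step 1 then shows that $\mathbb E^{\boldsymbol\omega}Z=o(b)$. It also shows that each $Y(\tau+j-1)$ is good with $\Pr^{\boldsymbol\omega}$-probability tending to one. When it is not good, $W(\tau+j)$ has conditional mean zero. Hence
$$\mathbb E^{\boldsymbol\omega}W(\tau+j)/b\to\omega(j)\Sigma^{1/2},\qquad0\le j\le t.\tag{17}$$
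For large $N$, we also have $\mathbb E^{\boldsymbol\omega}|W(k)|\le Kb$ for all $k\ge1$. So (16) gives
$$\limsup_N\ \mathbb E^{\boldsymbol\omega}|\xi(\tau+t)|/b\le K,\tag{18}$$
where $K$ depends on neither $t$ nor $\boldsymbol\omega$.

*Step 3: extracting a rule.* Fix a free ultrafilter $\mathcal U$ on the subsequence, and define
$$\alpha(\boldsymbol\omega)=\lim_{\mathcal U}\ \frac{\mathbb E^{\boldsymbol\omega}\xi(\tau+t)-\mathbb E^{-\boldsymbol\omega}\xi(\tau+t)}{2b}.$$
By (18), $\alpha$ is uniformly bounded, so it is a rule.

The law of the history through slot $\tau+j$ depends only on $\omega(0),\dots,\omega(j)$, and $\xi$ is adapted. So for $0\le j\le t$, the same limit with $\xi(\tau+j)$ in place of $\xi(\tau+t)$ equals $\alpha(\omega(0),\dots,\omega(j))$. Variables observed before $\tau$ have the same law under $\boldsymbol\omega$ and $-\boldsymbol\omega$, so their expectations cancel.

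Apply $(\mathbb E^{\boldsymbol\omega}-\mathbb E^{-\boldsymbol\omega})/(2b)$ to $(Q\xi+WF)(\tau+t)$. By (17), the limit along $\mathcal U$ is the output of the game at time $t$ under the rule $\alpha$. By (15) and $\mathbb E^{\pm\boldsymbol\omega}Z=o(b)$, its absolute value is at most $C/(2b)=\gamma'/2$. This holds for every $t$ and $\boldsymbol\omega$, which contradicts $\gamma'<\gamma$. ∎

### F. Proof of Theorem 2

(a) By monotonicity, take $C=\sum_k|G_k|$. Run WSM with $\xi\equiv0$ and $b=1$. By Lemma 2, $(WF)(t)=0$ for $t\ge m$, so $|\hat e(t)|=|(G\kappa)(t)|\le C/2$. The proofs of (11) and of the first bound in (12) are unchanged. They give $\langle R\rangle\le Ke^{-cN}$. The loss is at most $K\delta$, and Lemma 1 completes the proof.

(c) Suppose that $\varepsilon_N=R^*(N,0)/\sqrt N$ tends to zero along a subsequence. Choose $C$ with
$$C^2/N=\min\big\{\sqrt{\ln(1/\varepsilon_N)},\ \sqrt N\big\}.$$
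Then $R^*(N,C)\le\varepsilon_N\sqrt N$ contradicts Lemma 6. Hence $R^*(N,0)\ge c\sqrt N$, which gives the first bound.

For the second bound, take any policy and any capacity. The level is bounded, so the partial sums of $\eta_id_c-\eta_ed_s$ are bounded. It follows that $\langle\mathrm{loss}\rangle=\delta\langle d_s\rangle$ and $\langle|E(t+1)-E(t)|\rangle\le4\langle d_s\rangle$. The same household actions can be taken without a storage. Therefore
$$\delta R^*(N,0)\le\delta\langle M+|L|\rangle\le\langle R\rangle+4\langle\mathrm{loss}\rangle,$$
and Lemma 1 applies.

(b) Let $u=\max\{\delta,e^{-C^2/(2\gamma^2N)}\}$, which tends to zero. Lemma 6 and part (c) give $\Gamma\ge\sqrt Nu^{1+o(1)}$.

For the upper bound, run WSM with the capacity $C'=\gamma\sqrt{2N\ln(1/u)}\le C$. Lemmas 1 and 4, with $\gamma'\downarrow\gamma$, give
$$\Gamma\le\sqrt Nu^{1-o(1)}+K\delta C'\le\sqrt Nu^{1-o(1)}.$$
The sum in (b) lies between $u$ and $2u$, so (b) follows. ∎

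## V. Operation without a Grid

Suppose now that power cannot be bought and that any surplus is discarded, so $d_g\equiv0$ and $q\equiv0$. Let $\Gamma_{\rm isl}(N,C)$ be the optimal gap with lossless storage. With two actions and $\ell\in\{0,1\}$, this is a restless bandit in which up to $C$ unused activations can be saved for later.

**Theorem 3.** Assume (A1), (A2), (A4), $\lambda>0$ and $\gamma>0$. Suppose that every state has an action "off" with $\ell(s,\mathrm{off})<r$. If $\sqrt{N\ln N}\ll C\ll N$, then
$$\ln\Gamma_{\rm isl}(N,C)=-(1+o(1))\frac{C^2}{2\gamma^2N}.$$
The capacity needed for any fixed positive total gap is $\Theta(\sqrt{N\ln N})$.

*Proof.* See Appendix E. ∎

## VI. An Example

Consider an appliance that is either idle or running. It draws little power when started and much more while it runs.

| State and action | $\ell$ | $D$ | Probability of running next |
|---|---|---|---|
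| idle, wait | 0 | 1 | 1/4 |
| idle, start | 2 | 0 | 3/4 |
| running | 9 | 0 | 1/2 |

Let $r=5$. Then $y^*=(\frac14,\frac14,\frac12)$ and $\lambda=5/24$. Take any prices that satisfy (A3). Both rows of $P_*$ equal $(\frac12,\frac12)$, so
$$H\equiv(-4,4)^\top,\qquad G(\zeta)=2+4\zeta,\qquad H^\top\Sigma H=14.$$
The zero of $G$ is $\zeta_1=-1/2$. If the starts alone are used to hold consumption constant, each deviation in the number of running appliances doubles and changes sign in the next slot.

Formula (7) gives $\gamma=\frac43\sqrt{14/3}\approx2.88$. By Corollary 1, the lossless capacity needed for a fixed total gap is asymptotic to $\gamma\sqrt{N\ln N}\approx2.88\sqrt{N\ln N}$.

## VII. Conclusion

For independent loads satisfying (A1)–(A4), the required storage is determined by the non-minimum-phase zeros of the load response and by the noise that excites them. Without an excited zero, a constant lossless capacity gives an exponentially small gap. With one, the lossless capacity for a fixed total gap is asymptotic to $\gamma\sqrt{N\ln N}$, and a fixed conversion loss keeps the gap at order $\sqrt N$. Fluctuations common to all households, unknown household models, and zeros on the unit circle are not covered.

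## Appendix A – Proof of Lemma 1

Apply linear programming duality with strict complementarity to (2). There are a vector $h$, and a vector $g$ that is constant on each type, such that
$$\Delta(s,a)=D(s,a)+\lambda\ell(s,a)+(Ph)(s,a)-h(s)-g(s)$$
is zero on the support of $y^*$ and positive elsewhere. Multiplying by $y^*$ gives $\mu^*g=\varphi(r)+\lambda r$. Also $X(t)g=N\mu^*g$.

Now multiply by $Y(t)$. Since $\mathbb E\,Y(t)Ph=\mathbb E\,X(t+1)h$, the terms in $h$ telescope. Substitute (1) for $L(t)$, and the terms in $E$ telescope as well. We obtain
$$\langle f\rangle-N\varphi(r)=\big\langle Y\Delta+(p-\lambda)d_g+(\lambda-q)h_s+\lambda\,\mathrm{loss}\big\rangle .$$
By (A3), the right side is within constant factors of $\langle M+d_g+h_s+\mathrm{loss}\rangle$.

By (1), $R\le M+d_g+h_s+\mathrm{loss}$. If $d_gh_s=0$, then also $M+d_g+h_s\le R+\mathrm{loss}$. These two inequalities give the lemma. ∎

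## Appendix B – Proof of Theorem 1

*Concentration of $z(t)$.* By (A1) and compactness, $\mu_z$ is bounded below and the chains $P_z$ mix geometrically, uniformly in $z$. In particular, $\mu_z$ and $P_z$ are Lipschitz in $z$.

On vectors that sum to zero on each type, define $\|x\|_z=\sum_{k\ge0}\|xP_z^k\|_1$. Then
$$\|x\|_1\le\|x\|_z\le K\|x\|_1,\qquad\|xP_z\|_z\le(1-c_1)\|x\|_z$$
for a constant $c_1>0$. Telescoping $P_z^k-P_{z'}^k$ also gives $\|x\|_{z'}\le(1+K|z-z'|)\|x\|_z$.

Put $A_t=|z(t)-r|$ and $B_t=\|X(t)/N-\mu_{z(t)}\|_{z(t)}$. Let $w_t$ be the total $\ell_1$ deviation of $L(t)/N$ and $X(t+1)/N$ from their means given $X(t)$ and $z(t)$. By Hoeffding's inequality, $w_t$ has sub-Gaussian norm at most $K/\sqrt N$.

We have $|L(t)/N-(z(t)-r)|\le KB_t+w_t$. Thus $|z(t+1)-z(t)|$ is at most $\epsilon(A_t+KB_t+w_t)$, and it is also at most $K\epsilon$. Hence, for a constant $K_1$ independent of $\epsilon\le1$,
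$$A_{t+1}\le(1-\epsilon)A_t+K_1\epsilon B_t+w_t,$$
$$B_{t+1}\le(1-c_1+K_1\epsilon)B_t+K_1\epsilon A_t+K_1w_t .$$
For small $\epsilon$, the function $U_t=A_t+B_t/(2K_1)$ therefore satisfies
$$U_{t+1}\le(1-\epsilon/2)U_t+2w_t .$$
So for large $t$, the virtual level $V(t)=N(z(t)-r)/\epsilon$ obeys
$$\Pr\{|V(t)|>u\}\le2e^{-cu^2/N}.\tag{19}$$

If $z$ lies on the linear piece of $\varphi$ around $r$, then $y_z\Delta=0$, so $\pi_z$ uses only the support of $y^*$. By (19), $\langle M\rangle\le Ke^{-cN}$.

Likewise, $L(t)=V(t)-V(t+1)$ unless the projection in step 3 is active, which has probability at most $2e^{-cN}$. Hence $\langle\mathrm{loss}\rangle\le\delta\langle|L|\rangle\le K\delta\sqrt N$.

*Trade with the grid.* BSM projects $E(t)+j(t)$ onto $[0,C]$, where
$$j(t)=\eta_i[-L(t)]^+-\eta_e[L(t)]^+ .$$
Let $d(t)$ be the distance moved by this projection. The amount traded is at most $2d(t)$. For any sequence $E'(t)\in[0,C]$,
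$$|E(t+1)-E'(t+1)|+d(t)\le|E(t)-E'(t)|+|j(t)-E'(t+1)+E'(t)|.$$
Let $E'(t)$ be the projection of $C/2+V(t)$ onto $[0,C]$, and sum over $t$. Since $|j+L|\le\delta|L|$,
$$\langle d\rangle\le\delta\langle|L|\rangle+2\big\langle(|V|-C/2)^+\big\rangle+Ke^{-cN}.$$
By (19), the middle term is at most $K\sqrt Ne^{-cC^2/N}$. Since $R\le M+2d+\mathrm{loss}$, Lemma 1 completes the proof. ∎

## Appendix C – Proof of Lemma 2

Write $e=Q\xi+\omega\Sigma^{1/2}F$. The sequences are bounded, so this is an identity of analytic functions on $|\zeta|<1$.

If $\Sigma^{1/2}F\equiv0$, the zero rule gives $\gamma=0$. Conversely, take $\omega=(\omega_0,0,0,\dots)$. The polynomial $\omega_0\Sigma^{1/2}F$ has degree less than $m$ and agrees with $e$ at the zeros of $Q$, with multiplicity. Its coefficients are therefore at most $K\sup_t|e(t)|$. So $\gamma=0$ forces it to vanish for every $\omega_0$.

Now let $Q=\zeta-\zeta_1$. Put $\varrho=|\zeta_1|$ and $\sigma=|\Sigma^{1/2}H(\zeta_1)|/(1-\zeta_1)$, and assume $\sigma>0$. The game becomes
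$$e(t)=\xi(t-1)-\zeta_1\xi(t)+\sigma w(t),\qquad\sum_tw(t)^2\le1.$$
Let $A=\sigma/\sqrt{1-\varrho^2}$. We must show that $\gamma/2=(1-\varrho)A$.

For the lower bound, take $w(t)=\sqrt{1-\varrho^2}\,\zeta_1^t$. Evaluating at $\zeta_1$ gives $\sum_t\zeta_1^te(t)=A$. Hence $\sup_t|e(t)|\ge(1-\varrho)A$.

For the upper bound, the zero rule suffices if $\zeta_1=0$. Otherwise put $y(t)=\xi(t-1)+\sigma w(t)$. Choose $\xi(t)$ so that $e(t)$ is the projection of $y(t)$ onto $[-(1-\varrho)A,(1-\varrho)A]$. Let $u_t=(1-\sum_{k<t}w(k)^2)^{1/2}$. We claim that
$$|\xi(t-1)|+Au_t\le A .$$
This holds at $t=0$. By Cauchy–Schwarz, $\sigma|w(t)|+\varrho Au_{t+1}\le Au_t$. So the claim at $t$ gives $|y(t)|\le A-\varrho Au_{t+1}$, and therefore
$$|\xi(t)|=\big(|y(t)|-(1-\varrho)A\big)^+/\varrho\le A-Au_{t+1}.$$
This proves the claim. The rule is thus bounded, and (7) follows. ∎

## Appendix D – Proof of Proposition 1

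The vector $h=H(1)$ satisfies $h-P_*h=\ell_*-\Pi\ell_*$. So for one household, the terms
$$\ell(s,a)-(\Pi\ell_*)(s)+h(s')-h(s)$$
are bounded martingale differences. In state $s^\circ$, their means given $a^1$ and given $a^0$ differ by $G(1)\ne0$.

Let $S$ be the sum of these terms over all households and over the slots $t,\dots,t+T-1$, with $t$ large. Then $\mathbb ES^2\ge cNT$. Azuma's inequality gives $\mathbb ES^4\le K(NT)^2$, so Hölder's inequality gives $\mathbb E|S|\ge c\sqrt{NT}$.

The sum of $L$ over these slots is $S+(x(t)-x(t+T))h$, and $\mathbb E|x|\le K\sqrt N$ at large times. The expected sum of $R$ over these slots is therefore at least
$$c\sqrt{NT}-K\sqrt N-C .$$
This is at least $C$ when $T=\lceil K'C^2/N\rceil$ with $K'$ large. Hence $\langle R\rangle\ge C/T\ge cN/C$, and Lemma 1 applies. ∎

## Appendix E – Proof of Theorem 3

A policy without a grid is also a policy for the original model with $q\equiv0$ and any constant $p>\lambda$. So Lemma 1 holds, and Lemma 6 gives both lower bounds. For the upper bound, we alternate WSM with a restart procedure.

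*Restart.* Choose $c_0>0$ with $\ell(s,\mathrm{off})\le r-c_0$ for all $s$. First turn every household off for one slot. The surplus is at least $c_0N\ge C$, so the level can be set to $C/2$.

Order the households so that every initial segment has the prescribed type proportions, up to a bounded error in the counts. Let $N_0=\lceil K_2\sqrt{N\ln N}\rceil$. In the $n$-th following slot, for $n=1,\dots,N-N_0$, let the first $n$ households follow $\pi^*$. Keep the others off, and discard any surplus.

By geometric mixing, $\mathbb EL\le K-c_0N_0$ in each of these slots, and $|\mathbb EX-N\mu^*|\le K+2N_0$ at the end. The households evolve independently during this procedure. For large $K_2$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, we have $L\le0$ throughout and $|X-N\mu^*|\le3N_0$ at the end.

If the drawn actions would give $L>0$, or if the final test fails, begin a new restart in that slot. Each attempt adds at most $KN^2$ to the sum of $R$.

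*Run.* After a successful restart, run WSM from time zero with $E(0)=C/2$. Here $|W(0)|\le3N_0=o(b)$. Stop at the first slot in which $\kappa'(t)\ne0$ or $|\hat e(t)|>C/2$. This event is known before the actions are taken, so that slot can begin a restart instead. Until then $R=0$, and no purchase is needed.

By (12)–(14), the event has probability at most $\varpi=e^{-(1/2-o(1))\beta}$ in each slot of an uninterrupted run. So a run lasts at least $\lfloor1/(2\varpi)\rfloor$ slots with probability at least $1/2$.

Each restart attempt is thus followed by such a run with conditional probability at least $1/4$. The expected number of attempts in $n$ slots is at most $K(1+\varpi n)$. Hence $\langle R\rangle\le KN^2\varpi$. Since $\beta\gg\ln N$, letting $\gamma'\downarrow\gamma$ proves the formula.

Finally, suppose that the capacity $C_\varepsilon$ needed for a gap $\varepsilon$ satisfies $C_\varepsilon\gg\sqrt{N\ln N}$ along a subsequence. The formula then gives a vanishing gap at $C=\min\{C_\varepsilon/2,N^{3/4}\}$, a contradiction. ∎

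## References

[1] L. Huang, J. Walrand and K. Ramchandran, "Optimal demand response with energy storage management," arXiv:1205.4297, 2012.

[2] R. Urgaonkar, B. Urgaonkar, M. J. Neely and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," *ACM SIGMETRICS*, 2011.

[3] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[4] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[5] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

[6] P. Whittle, "Restless bandits: activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[7] R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

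[8] N. Gast, B. Gaujal and C. Yan, "Exponential asymptotic optimality of Whittle index policy," *Queueing Systems*, 2023.

[9] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882.

[10] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[11] P. Rodriguez Diaz et al., "Flexible budgets in restless bandits: a primal-dual algorithm for efficient budget allocation," *AAAI*, 2023.

[12] S. Guha, "Planned restlessness: delayed meta bandits with budgets," arXiv:2610.38955, 2026.

[13] S. Meyn, P. Barooah, A. Bušić, Y. Chen and J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," arXiv:1402.4600, 2014.

[14] J. Mathias, A. Bušić and S. Meyn, "Demand dispatch with heterogeneous intelligent loads," arXiv:1610.00813, 2016.

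[15] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

[16] D. A. Wilson, "Convolution and Hankel operator norms for linear systems," *IEEE Trans. Autom. Control*, 1989.

[17] E. J. Davison, "Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, 1976.

[18] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," *IEEE INFOCOM*, 2015.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
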